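# A Critical Speed Ratio for Unbroken Tracking of a Maneuvering Target by Slower Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ sensors that must keep a faster, freely maneuvering target in range, without interruption, until an attacker arrives. All agents have simple motion in $\mathbb R^d$, $d\ge2$. The team chooses the initial sensor positions and shares exact measurements. We prove that the longest guaranteed tracking time undergoes a phase transition in the sensor-to-target speed ratio $\nu$. For every $\nu\in(0,1)$ this time is $N^{1/\kappa+o(1)}$ for some exponent $\kappa=\kappa(\nu,d)$. There is a critical ratio $\nu_c(d)\in[1/\sqrt2,1)$ such that $\kappa>1$ below it and $\kappa=1$ at and above it. For $\nu$ sufficiently close to 1, the time is proportional to $N/(1-\nu)$, up to constants depending only on $d$. We also determine $\kappa$ to within an additive 1, and deduce how many sensors a distant attacker needs. The exact value of $\nu_c$ remains open.

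## I. Introduction

Suppose an interceptor is launched from far away at a vehicle that it cannot see. It is guided by surveillance drones that are slower than the vehicle, and the engagement is lost if the vehicle is ever out of range of all of them. One drone is soon outrun, so the drones must pass the target from one to the next. If the target holds its course, doubling the team roughly doubles the tracking time. Is this still true when the target can turn at any moment? Or must the team spend most of its members guarding turns that are never made? We show that both outcomes occur, and that a critical speed ratio separates them.

### A. Related Work

Surve, Bopardikar, Von Moll, Weintraub and Casbeer [1] introduced the sensor-attacker-target game. They solved it in the plane for one sensor and a *passive* target, meaning one with constant heading. Surveillance-evasion games go back at least to [2], and observation of a faster fixed-course target is treated in [3]. Braun et al. [4] give partial solutions for two sensors and a turn-limited target. Rubio and Ruiz [5] find the complete value for two sensors and a target with simple motion. We know of no published estimates for large teams beyond the elementary ones in Section II.

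Evasion from many slower pursuers [6], [7] concerns a single meeting rather than continuous contact. Work on minimizing handovers [8] takes the sensing regions as given.

Several of our tools come from elsewhere. Lemma 1 is a version of Pshenichnyi's capture of a surrounded evader of equal speed [9]. Lemma 4 is a Carleson packing estimate of the kind used by Dorronsoro [10] and Jones [11]. Our restocking rule is in the spirit of multi-echelon inventory control [12]. Random paths that are hard to predict were studied in [13].

### B. Contributions

Let $\tau(N)$ be the longest time for which $N$ sensors, placed by the team, can guarantee unbroken sensing. Let $R$ be the sensing radius and $v^S<v^T<v^A$ the maximum speeds of the sensors, target and attacker. Put $\nu=v^S/v^T$. The following hold for every $d\ge2$.

1. **A custody exponent (Theorem 1).** For each $\nu\in(0,1)$ we have $\tau(N)=N^{1/\kappa+o(1)}$, where
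$$\max\Big\{1,(d-1)\frac{1-\nu}{1+\nu}\Big\}\le\kappa\le1+(d-1)\frac{1-\nu}{1+\nu}.$$
2. **A linear law (Theorem 2).** There is $\nu_1(d)<1$ such that, for $\nu_1\le\nu<1$, the time $\tau(N)$ has order $NR/(v^T-v^S)$. This matches the upper bound imposed by a target that flies along a known straight line. Our $\nu_1$ is extremely close to 1.
3. **A critical speed ratio (Theorem 3).** We have $\kappa=1$ exactly when $\nu\ge\nu_c(d)$, and $1/\sqrt2\le\nu_c(d)<1$. No such transition occurs for passive targets.
4. **Team size for capture (Corollary 1).** At fixed speeds, an attacker at a large distance $D$ needs $(D/R)^{\kappa+o(1)}$ sensors.

**Organization of this paper:** Section II defines the game. Section III constructs strategies for both sides, and Section IV proves the main results. Section V evaluates the bounds, and Section VI concludes.

## II. Problem Formulation

The agents are sensors $S^1,\dots,S^N$, an attacker $A$ and a target $T$ in $\mathbb R^d$, $d\ge2$.

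**Notation:** Superscripts label agents and subscripts on paths denote time. We choose units with $R=v^T=1$, set $T_0=0$, and write $u_t=\dot T_t$. The *offset* of a sensor is $z_t=S_t-T_t$. We put $\beta=(1-\nu)/(1+\nu)$. Positive constants $c,C$ depend only on $d$ and $\nu$ unless stated otherwise.

The engagement ends in one of two ways.

- **Escape:** before capture, every sensor is at distance greater than 1 from the target.
- **Capture:** $A_t=T_t$, with no earlier escape.

**Assumption 1 (Information Pattern).** A team strategy is a Borel map from target paths to team paths. The team's paths on $[0,t]$ depend only on the target's path on $[0,t]$. The team chooses the initial sensor positions.

Since play ends at escape, such a strategy uses only what the sensors have measured. Ties in our constructions are broken by a fixed ordering.

**Assumption 2 (Agent Speeds).** The agents may follow any Lipschitz paths with speeds at most $v^S$, $v^T$ and $v^A$, where $0<v^S<v^T<v^A$.

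**Definition 1 (Custody).** A strategy keeps *$m$-fold custody* on $[0,L]$ if, for every target path and every $t\le L$, at least $m$ sensors are within distance 1 of $T_t$. Let $N_m(L)$ be the least number of sensors that can do this. Define
$$\tau(N)=\sup\{L:N_1(L)\le N\},\qquad F(L)=\inf_{m\ge1}\frac{N_m(L)}m .$$

By scaling, $m$-fold custody with radius $r$ on $[0,L]$ needs $N_m(L/r)$ sensors. Duplicating a strategy gives $N_{jm}\le jN_m$. A static grid gives $F(L)\le N_1(L)\le C(1+L)^d$.

Against a target moving straight at full speed, the times at which a given sensor is in range span at most $2/(1-\nu)$. Hence
$$F(L)\ge\frac{(1-\nu)L}2,\qquad \tau(N)\le\frac{2N}{1-\nu}.\tag{1}$$

**Remark 1 (Passive Targets).** Against a passive unit-speed target, $C(1+L)$ sensors suffice at every $\nu$. Place sensors at $j\omega$, for integers $0\le j\le L$ and $\omega$ in a $\nu$-net of the unit sphere. Given the heading $u$, choose $\omega$ with $\|u-\omega\|\le\nu$. The sensor at $j\omega$ reaches $ju$ by time $j$ and covers the target during $[j,j+1]$.

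## III. Agent Strategies and Their Properties

### A. Sliding and Docking

Fix a finite set $\Omega$ of unit vectors such that every unit vector is within $1/10$ of one of them, and let $n=|\Omega|$.

Let $X$ be a $\nu$-Lipschitz path that is observed as it unfolds. Its heading is $h_t=\dot X_t/\|\dot X_t\|$, or a fixed unit vector where this is undefined. For a time interval $I$ and $e\in\Omega$, let $g(I,e)$ be the fraction of $I$ on which $\|h_t-e\|\le1/10$. Every $I$ has some $e$ with $g(I,e)\ge1/n$.

A sensor *slides* along a unit vector $\xi$ if
$$\dot S_t=\dot X_t-\nu(\xi\cdot h_t)_+\,\xi .$$
This is admissible: for fixed $h_t$, the norm of the right side is convex in $\|\dot X_t\|\in[0,\nu]$ and is at most $\nu$ at both ends. Relative to $X$, the sensor moves in direction $-\xi$. Its *progress* in that direction during $I$ is at least
$$\nu\, g(I,e)\,|I|\,\big(\xi\cdot e-\tfrac1{10}\big)\qquad\text{for every }e\in\Omega.\tag{2}$$
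We also use the elementary inequality
$$\big\|\,x/\|x\|-y/\|y\|\,\big\|\le2\|x-y\|/\|y\|.\tag{3}$$

**Lemma 1 (Docking).** *Let $C_0=\lceil60n/\nu\rceil$ and $r>0$. Suppose that at time $t$, for each $\omega\in\Omega$, a separate sensor is within $2r$ of $X_t+40r\omega$. These sensors can move so that one of them coincides with $X$ from time $t+C_0r$ on.*

*Proof.* Each sensor slides along the unit vector $\xi$ pointing from $X_t$ to it, and follows $X$ after meeting it. By (3), $\|\xi-\omega\|\le1/10$. Choose $\omega$ with $g([t,t+C_0r],\omega)\ge1/n$. By (2), its sensor can make progress $48r$, and it starts within $42r$ of $X_t$. ∎

### B. A Mirror Strategy for the Sensors

Let each sensor use the feedback
$$\dot S=\nu\,\frac{(\|z\|^2-1)u-2(z\cdot u)z}{1+\|z\|^2}.\tag{4}$$
This multiplies the radial part of $u$ by $-\nu$, and the tangential part by $\nu(\|z\|^2-1)/(\|z\|^2+1)$. It is therefore admissible. Far from the target it is a slowed form of the familiar mirror strategy of equal-speed pursuit.

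**Lemma 2 (Mirror Bound).** *$F(L)\le CL^{1+(d-1)\beta}$ for $L\ge1$.*

*Proof.* Under (4) the offset has velocity
$$w=-(1+\nu)u+2\nu\,\frac{\|z\|^2u-(z\cdot u)z}{1+\|z\|^2}.$$
The second term is orthogonal to $z$, so
$$z\cdot w=-(1+\nu)\,z\cdot u,\qquad \operatorname{div}w=-\frac{2\nu(d-1)\,z\cdot u}{1+\|z\|^2}.$$
Put $\gamma=2\nu(d-1)/(1+\nu)$. Then $(1+\|z\|^2)^{-\gamma/2}w$ is divergence-free for every $u$. Whatever the target does, the flow preserves the measure $\rho=(1+\|z\|^2)^{-\gamma/2}dz$.

The field $w$ is Lipschitz in $z$, uniformly in $u$. We can thus partition the ball of radius $2L+1$ into finitely many cells whose images have diameter at most $1/2$, for all target paths and all $t\le L$. Let $U$ be the ball of radius $1/2$ about the origin. Put $\lceil m\rho(Q)/\rho(U)\rceil$ sensors at one point of each cell $Q$.

At any time $t\le L$, the cells whose images meet $U$ have total measure at least $\rho(U)$, and their sensors are in range. Hence $N_m(L)$ is at most $CmL^{d-\gamma}$ plus the number of cells. Let $m\to\infty$, and note that $d-\gamma=1+(d-1)\beta$. ∎

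### C. A Supply-Chain Strategy for the Sensors

When $\nu$ is near 1, sensors ahead of the target can be fed inward and sensors behind it can be passed outward. Sensors abeam of it cannot hold their bearing. Replacing them at every distance scale is what costs the mirror strategy an extra power of $L$.

The next strategy keeps reserves only ahead and behind. Above the smallest scale, it discards sensors only when the target's heading statistics differ between adjacent scales. We will see that the rate of such losses stays bounded even when summed over all scales.

In this subsection $X=\nu T$, and the target is regarded as resting before time 0. We need two preliminary facts.

**Lemma 3 (Front and Rear Suffice).** *For $e\in\Omega$, let $\Omega(e)=\{e\}\cup\{\omega\in\Omega:\omega\cdot e\le-2/5\}$. For every unit vector $e'$, some $\omega\in\Omega(e)$ has $\omega\cdot e'\ge2/5$.*

*Proof.* Let $s=e\cdot e'$. If $s\ge1/2$, take $\omega=e$. Otherwise write $e'=se+\sqrt{1-s^2}f$ with $f$ a unit vector orthogonal to $e$, and put $w=(-e+\sqrt3f)/2$. Then $w\cdot e=-1/2$. Also $w\cdot e'$ is concave in $s$ and equals $1/2$ at $s=-1$ and $s=1/2$. Take $\omega$ within $1/10$ of $w$. ∎

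Set
$$M=4n+6,\qquad B=50(n+1)M.$$
Given $\ell_0>0$, let $\ell_k=\ell_0B^k$. The *level-$k$ epochs* are the intervals $[i\ell_k,(i+1)\ell_k]$, $i\in\mathbb Z$. The *ancestors* of a level-$k$ epoch $I$ are the level-$(k+1)$ epoch containing it and the five preceding that one. Call $I$ *turning* if
$$|g(I,e)-g(J,e)|\ge\frac1{2n}\quad\text{for some ancestor }J\text{ and some }e\in\Omega.$$

**Lemma 4 (Turning Epochs Are Sparse).** *There is an integer $P\ge1$, depending only on $d$, such that the following holds for every $\ell_0$, every target path and every closed interval $W$. The turning epochs of all levels that end in $W$ and have length at most $|W|$ have total length at most $P|W|$.*

*Proof.* For an epoch $I$ with ancestor $J$, put
$$\varphi_{I,J}=|I|^{1/2}\Big(\frac{1_I}{|I|}-\frac{1_J}{|J|}\Big).$$
This function has mean zero, at most four jumps, $L^1$ norm at most $2|I|^{1/2}$ and sup norm at most $|I|^{-1/2}$. The convex hull of its support has length at most $6B|I|$.

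If $|I|\le|I'|$, then $|\langle\varphi_{I,J},\varphi_{I',J'}\rangle|\le2(|I|/|I'|)^{1/2}$. The inner product vanishes unless the hull for $(I,J)$ contains a jump of $\varphi_{I',J'}$. So each function has nonzero inner product with only $O(B)$ functions on each level.

The absolute row sums of the Gram matrix are therefore $O(B)$. Schur's test gives
$$\sum_{I,J}\langle f,\varphi_{I,J}\rangle^2\le O(B)\,\|f\|_2^2 .$$
Let $f$ be the indicator of the times within $7B|W|$ of $W$ at which $\|h_t-e\|\le1/10$. For the epochs in question,
$$\langle f,\varphi_{I,J}\rangle^2=|I|\,\big(g(I,e)-g(J,e)\big)^2.$$
Summing over $e\in\Omega$ proves the claim. ∎

**Parameters.** Fix
$$\theta_k=20nB^{k+1},\qquad \ell_k=P\theta_{k+1},\qquad \nu=\nu_1:=1-\frac1{20nPB^5}.\tag{5}$$
Then $(1-\nu)\ell_{k+2}=B^{k-1}$. The *level-$k$ rounds* are the intervals $[i\theta_k,(i+1)\theta_k]$. Fix $K\ge1$. The strategy runs on $[0,\ell_K]$.

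**Motion.** A sensor *holds* by using velocity $\nu u_t$. A sensor with offset $z$ that is *sent* to $y$ slides along $(z-y)/\|z-y\|$ until its progress equals $\|z-y\|$. It has then *arrived*, and holds. At time $s$ after dispatch, its offset is within $(1-\nu)s$ of the segment $[z,y]$. If it has arrived, its offset is within $(1-\nu)s$ of $y$.

**Squads.** For each $0\le k<K$, a generation of squads begins in every level-$k$ epoch. It consists of one *rear squad* for each $\omega\in\Omega$ and one *front squad*. A squad with direction $\omega$ has its *post* at offset $B^k\omega$. Its *stock* consists of the members that have arrived there and have not been sent away. A generation lives for six consecutive epochs, called phases.

- **Phase 0.** Each rear squad is sent to its post. At the end of this epoch $J$, choose $e$ with $g(J,e)\ge1/n$ as the direction of the front squad. The front squad and the rear squads with $\omega\cdot e\le-2/5$ are *active*. The other rear squads stop and hold.
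- **Phase 1.** At the start, the front squad receives its initial members (see phase 5) and sends them to its post. Those that have not arrived by the end are discarded.
- **Phase 2.** Active squads place orders, as described below.
- **Phase 3.** Active squads continue to place orders and are *on duty*.
- **Phase 4.** At the end, all packets still pending for the generation are cancelled. Each rear squad then hands its members to the next level-$(k+1)$ rear squad of the same direction to begin phase 0, possibly at that instant. Level-0 rear squads start empty.
- **Phase 5.** The front squad splits as evenly as possible into $B$ parts. These become the initial members of the $B$ level-$(k-1)$ front squads whose phase 1 lies in this epoch. If $k=0$, its members are instead discarded at the end of the phase.

**Orders.** At the start of each level-$k$ round in phases 2 and 3, an active level-$k$ squad *orders* if its stock is below $2B^k$. Every level-$(k+1)$ squad on duty then sends a *packet* of $B^k$ sensors from its stock to the ordering squad's post. It does not send if it already has a packet pending for that squad, or if it lacks the stock.

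A packet belongs to its sender while pending. It is *transferred* to the receiver at the first end of a level-$k$ round by which all its sensors have arrived. A cancelled packet from a front squad is discarded. Any other cancelled packet stops, holds, and stays with its sender outside the stock.

At any one instant, transfers come first, then cancellations, then the other phase operations, and orders last. All packets sent by a squad are transferred or cancelled before its own phase 4 ends.

**Top level and initial state.** Level $K$ has one squad at each post $B^K\omega$, with initial stock $PB^{K+1}$. These squads are always on duty. Level-$(K-1)$ front squads receive no initial members, and level-$(K-1)$ rear squads are abandoned at their handover.

At time 0, each active squad of level $k<K$ that is beginning phase 3 has $B^k$ sensors at its post. All other squads below level $K$ are empty. The total number of sensors is at most $2nPB^{K+1}\le\ell_K$.

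**Lemma 5 (Trips).**

*(a) A level-$k$ stock is within $B^{k-1}$ of its post.*

*(b) Let a sensor be sent from the stock at $B^{k+1}\omega$ to a level-$k$ post, and let $I$ begin no earlier than the dispatch. Suppose $g(I,e)|I|\ge\theta_k/n$ for some $e$ with $\omega\cdot e\ge2/5$. Unless stopped earlier, the sensor arrives by the end of $I$.*

*(c) All members of an active rear squad arrive by the end of phase 0.*

*Proof.* From its last dispatch or placement at level $k$ until its next dispatch, a sensor in use waits less than $\ell_{k+2}$. It therefore drifts by at most $B^{k-1}$. This proves (a).

By induction on $k$, the members of a level-$k$ rear squad stay within $2B^k$ of the target until they are dispatched at level $k+1$. Indeed, the endpoints of their last trips have norm at most $B^k+B^{k-1}$, and drift adds at most $B^{k-1}$.

The trip in (b) has length at most $2B^{k+1}$. By (a) and (3), its sliding vector is within $4/B\le1/10$ of $\omega$. By (2), the progress available in $I$ is at least $\frac12\cdot\frac{\theta_k}n\cdot\frac15=2B^{k+1}$.

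The trips in (c) start within $2B^{k-1}$ of the target, so their sliding vectors are within $1/10$ of $-\omega$. Since $-\omega\cdot e\ge2/5$ and $g(J,e)\ge1/n$, the same estimate applies. ∎

**Lemma 6 (Sizes and Losses).**

*(a) A squad of level $k<K$ never has more than $MB^k$ members.*

*(b) Apart from phase 5 of level 0, every discard occurs at the end of a turning epoch and can be charged to it. A level-$k$ epoch is charged at most $2MB^k$ sensors.*

*Proof.* (a) Define a squad's *load* as the number of its members plus the sensors in packets pending for it. We bound the load by induction on time.

The initial members come from $B$ squads one level down, or from one of $B$ parts of a squad one level up. They therefore number at most $MB^k$. Afterwards the load increases only when the squad orders. By Lemma 5(c) and the phase 1 rule, the load just after an order consists of three parts:

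- a stock of less than $2B^k$;
- at most $2(n+1)$ incoming packets of size $B^k$, since phases 2 and 3 meet at most two level-$(k+1)$ epochs;
- at most one pending or cancelled packet of size $B^{k-1}$ for each lower squad that can order during its phase 3, and there are at most $(B+1)(n+1)$ such squads.

The sum is at most $MB^k$.

(b) The discarded sensors were sent from the stock of a level-$(k+1)$ front squad to a level-$k$ post. Let $e$ be that front squad's direction and $J$ its phase 0, so that $g(J,e)\ge1/n$. Let $I$ be the receiver's phase 1 in the case of initial members, and its phase 4 in the case of a packet.

Some sensor traveled throughout $I$ without arriving. Since $\ell_k\ge2\theta_k$, Lemma 5(b) gives $g(I,e)<1/(2n)$. As $J$ is an ancestor of $I$, the epoch $I$ is turning. It is charged at most $MB^k$ initial members and $2(n+1)$ packets. ∎

**Lemma 7 (Demand).** *For $1\le k\le K$, a level-$k$ squad sends at most $B^k/2$ sensors in packets during a level-$k$ round $W$, excluding its final instant.*

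*Proof.* The round lies in one level-$(k-1)$ epoch, so at most $2(n+1)$ squads can order from the sender. At most $2(n+1)B^{k-1}$ of the sensors sent are therefore untransferred at the end of $W$.

The others enter the levels below $k$. Their number is at most the population of those levels at the end of $W$, plus the number of sensors that leave those levels during $W$. We bound each contribution.

- Each level has at most seven nonempty generations, counting the one collecting handovers. By Lemma 6(a), the population is at most $14(n+1)MB^{k-1}$.
- Handovers from level $k-1$ remove at most $2nMB^{k-1}$ sensors.
- Since $\theta_k/\ell_0=B^{k-1}/P$, phase 5 of level 0 removes at most $2MB^{k-1}$.
- On each level, at most one epoch longer than $W$ ends in $W$. By Lemma 6(b), these epochs account for at most $4MB^{k-1}$ discards.
- Any other turning epoch $I$ accounts for at most $2M|I|/\ell_0$ discards. By Lemma 4, these total at most $2MP\theta_k/\ell_0=2MB^{k-1}$.

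Altogether at most $25(n+1)MB^{k-1}=B^k/2$ sensors are sent. ∎

### D. Strategies for the Target

**Lemma 8 (One Turn).** *If $\nu<1/\sqrt2$, then $F(L)\ge cL\log L$ for all large $L$.*

*Proof.* Choose $\nu<\nu'<1/\sqrt2$. Put $a_0=1/(\nu'-\nu)$ and $\lambda=\tan\arcsin\nu'<1$. Let $e_1,e_2$ be orthonormal, and define
$$\mathcal C=\{z:\|z-ae_2\|\le\nu'a\text{ for some }a>0\}.$$
Let $\Phi(z)=1/\|z\|$ on $\mathcal C$ and $\Phi=0$ elsewhere. Fix a strategy that keeps $m$-fold custody on $[0,L]$ with $N$ sensors. Let $z^i_s$ be its offsets against the path $T_s=se_1$.

Suppose the target turns to heading $e_2$ at time $s\le L/2$. If sensor $i$ is in range at time $s+a$, with $a\ge a_0$, then $\|z^i_s-ae_2\|\le\nu a+1\le\nu'a$. So $z^i_s\in\mathcal C$ and $1/a\le2\Phi(z^i_s)$. For each sensor, these values of $a$ span at most $2/(1-\nu)$. Integrating $da/a$ over $[a_0,L/2]$ gives
$$m\log\frac L{2a_0}\le\frac4{1-\nu}\sum_i\Phi(z^i_s).\tag{6}$$

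We next show that $\int\Phi(z^i_s)\,ds\le C$ for each $i$. Let $x,y$ be the coordinates of $z^i$ along $e_1,e_2$. In $\mathcal C$ we have $y>0$ and $|x|\le\lambda y$. Between any two times, the speed limit gives
$$|\Delta y|\le\lambda|\Delta x|,\qquad(1-\nu)|\Delta s|\le|\Delta x|.$$
Two visits to $\mathcal C$, at heights $y$ and $y'$, thus satisfy
$$|y-y'|\le\lambda^2(y+y'),\qquad (1-\nu)|\Delta s|\le\lambda(y+y').$$
Fix one visit, at height $y$. Because $\lambda<1$, all visits have height comparable to $y$, and they lie in a time interval of length $Cy$. This proves the claim.

Integrating (6) over $s\in[0,L/2]$ now gives $N\ge cmL\log L$. ∎

**Lemma 9 (Diffusing Heading).** *$F(L)\ge cL^{(d-1)\beta}$ for $L\ge1$.*

*Proof.* Use the time variable $s=\log(L/(L-t))$ for $0\le t\le L-1$. In this time, let $u$ be a Brownian motion on the unit sphere with generator $\Delta/(d-1)$.

For a sensor with velocity $v$, the process $Z=(S-T)/(L-t)$ is adapted and satisfies $dZ/ds=Z+v-u$. Put
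$$b=\frac{1+\nu}2,\quad \alpha=\frac{d-1}{2b^3},\quad \zeta=Z-bu,\quad x=\zeta\cdot u,\quad V=e^{-\alpha\|\zeta\|^2/2}.$$
On the sphere, $\Delta e^{q\cdot u}=\big(\|q\|^2-(q\cdot u)^2-(d-1)\,q\cdot u\big)e^{q\cdot u}$. Apply this with $q=\alpha bZ$. By Itô's formula, the drift of $V$ divided by $\alpha V$ is
$$\frac{\|\zeta\|^2-x^2}{1+\nu}-b(x+b)-\|\zeta\|^2+(1-b)x-\zeta\cdot v .$$
This is at most
$$\Big(\nu\|\zeta\|-\frac{\nu\|\zeta\|^2}{1+\nu}\Big)+\Big(-\nu x-\frac{x^2}{1+\nu}\Big)-b^2
\le\frac{(\nu+\nu^2)(1+\nu)}4-b^2=-(1-\nu)b^2 .$$
Since $\alpha(1-\nu)b^2=(d-1)\beta$ and $V\le1$, we get $\mathbb EV\le L^{-(d-1)\beta}$ at $t=L-1$.

A sensor in range at that time has $V\ge e^{-2\alpha}$. Hence $m$-fold custody with $N$ sensors implies $m\le Ne^{2\alpha}L^{-(d-1)\beta}$. ∎

## IV. Main Results

Lemmas 2, 8 and 9 concern the relaxed count $F$. Our first theorem shows that $F$ also governs the true number of sensors.

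**Theorem 1 (Custody Exponent).** *Under Assumptions 1 and 2, for every $d\ge2$ and $\nu\in(0,1)$ there is $\kappa=\kappa(\nu,d)$ such that*
$$N_1(L)=L^{\kappa+o(1)},\qquad\tau(N)=N^{1/\kappa+o(1)}$$
*as $L,N\to\infty$. It is given by*
$$\kappa=\sup_{L\ge1}\frac{\log F(L)}{\log 4L}.\tag{7}$$
*It is nonincreasing and right-continuous in $\nu$, and*
$$\max\{1,(d-1)\beta\}\le\kappa\le1+(d-1)\beta.\tag{8}$$

**Remark 2 (Sharpness).** By (8), $\kappa/d\to(1-\nu)/(1+\nu)$ as $d\to\infty$. The exponent of the mirror strategy is thus asymptotically optimal in high dimension.

*Proof of Theorem 1.* **Step 1: the exponent of $F$.** We claim that
$$F(4ab)\ge F(a)F(b)\qquad(a,b\ge1).$$
Take a strategy that keeps $m$-fold custody on $[0,4ab]$, and fix the target's path up to a time $t\le3ab$. Sensors farther than $3a$ from $T_t$ cannot come in range during $[t,t+a]$. The others keep $m$-fold custody there against every continuation, so they number at least $m'=N_m(a)$.

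The same strategy therefore keeps $m'$-fold custody with radius $3a$ on $[0,3ab]$. Thus $N_m(4ab)\ge N_{m'}(b)\ge mF(a)F(b)$, which proves the claim.

The function $s\mapsto\log F(e^s/4)$ is thus superadditive on $[\log4,\infty)$, and it is nonnegative and nondecreasing. Define $\kappa$ by (7). Fekete's lemma gives $F(L)=L^{\kappa+o(1)}$. The bounds (8) follow from (1) and Lemmas 2 and 9.

Monotonicity in $\nu$ is clear. If $\nu<\nu'\le\nu+1/L$, multiplying all sensor velocities by $\nu/\nu'$ moves each sensor by at most 1 on $[0,L]$. Indicating the speed by a subscript, we get
$$F_\nu(L/2)\le F_{\nu'}(L)\le(4L)^{\kappa(\nu')}.$$
Letting $\nu'\downarrow\nu$ and then $L\to\infty$ proves right-continuity.

Since $N_1\ge F$, it remains to prove $N_1(L)\le L^{\kappa+o(1)}$.

**Step 2: from custody to deliveries.** Fix $\eta>0$. From here on $C$ may also depend on $\eta$. We claim that for each integer $H\ge1$ there is an integer $m_H$ with the following property. For every integer $p\ge1$, at most
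$$CH^{\kappa+\eta}(p+m_H)\tag{9}$$
sensors suffice to *release* $p$ sensors within distance 1 of the target at each time $0,1,\dots,H$. Released sensors take no further part in the strategy.

Choose an integer $b\ge81$ with $b^\eta\ge n$, and let $K$ be least with $b^K>H$. Since $N_{jm}\le jN_m$, there is $m_H$ such that
$$N_{m'}(H/b^k)\le2m'F(H/b^k)$$
for all $0\le k\le K$ and all multiples $m'$ of $m_H$. Choose a multiple $m\in[p,p+m_H]$ and put $\mu_k=(nb)^km$.

At each level $1\le k\le K$, run $n$ virtual copies of an optimal $\mu_k$-fold custody strategy with radius $b^k$ on $[0,H]$. Translate them by $80b^k\omega$, $\omega\in\Omega$. At level 0, run one untranslated copy. Call the virtual paths *tracks*, and initially let $q=(1+2C_0)b+2$ real sensors follow each track.

At each time in $b^k\mathbb Z\cap[0,H]$, each level-$k$ copy selects $\mu_k$ tracks within $b^k$ of its translate of the target. It detaches one sensor from each, leaving a vacancy. Sensors detached at level 0 are released.

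Sensors detached at level $k\ge1$ at time $t$ refill the vacancies created at level $k-1$ during $(t-b^k,t]$. There are at most $nb\mu_{k-1}=\mu_k$ such vacancies. At time $t$, their tracks are within $81b^{k-1}+2b^k\le3b^k$ of $T_t$. Assign to each vacancy one sensor from each of the $n$ copies, and apply Lemma 1 with $r=2b^k$.

A vacancy at level $k-1$ then lasts at most $(1+2C_0)b^k$, and each track there loses at most one sensor every $b^{k-1}$ time units. Level $K$ detaches sensors only at time 0. By downward induction, no track runs out.

By (7), $F(H/b^k)\le(4b^{K-k})^\kappa$. Since $\kappa\ge1$, the number of sensors used is at most
$$\sum_{k=0}^K2nq\,(nb)^km\,(4b^{K-k})^\kappa\le Cm\,n^Kb^{K\kappa}\le CmH^{\kappa+\eta}.$$
This proves (9).

**Step 3: from deliveries to longer custody.** Let $L\ge2$ and let $H\ge2$ be an integer. Put $s=L/2$ and $r=s/C_0$. At each time $js$, $0\le j<2H$, start a virtual copy of an optimal custody strategy of duration $L$, centered at $T_{js}$. It has $N_1(L)$ tracks. By minimality, they all start within $2L+1\le5C_0r$ of the target.

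Let $Y$ be a finite 1-net of the ball of radius $5C_0+40$. For each $y\in Y$, run Step 2 with horizon $2C_0H$ and $p=nN_1(L)$, scaled by $r$ and translated by $ry$. For each new track $X$ and each $\omega\in\Omega$, this provides a separate sensor within $2r$ of $X_{js}+40r\omega$ at time $js$. By Lemma 1, every new track is occupied by time $(j+1)s$.

Custody therefore holds on each interval $[(j+1)s,(j+2)s]$, and so on $[s,s+HL]$. Simulate the first $s$ time units against a resting target, and deploy the sensors at the resulting positions. This gives
$$N_1(HL)\le CH^{\kappa+\eta}\big(N_1(L)+m_{2C_0H}\big),$$
with $C$ independent of $H$ and $L$. Iterating at fixed $H$ yields
$$\limsup_{L\to\infty}\frac{\log N_1(L)}{\log L}\le\kappa+\eta+\frac{\log C}{\log H}.$$
Let $H\to\infty$ and then $\eta\to0$. The statement about $\tau$ follows by inversion. ∎

The upper bound in (8) exceeds 1 at every speed ratio. The supply chain does better.

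**Theorem 2 (Linear Law).** *Under Assumptions 1 and 2, for each $d\ge2$ there are $\nu_1<1$ and $c_d>0$, depending only on $d$, such that for all $\nu\in[\nu_1,1)$ and $N\ge1$,*
$$c_d\,\frac{NR}{v^T-v^S}\le\tau(N)\le2\,\frac{NR}{v^T-v^S}.$$

*Proof.* The upper bound is (1). For the lower bound, first take $\nu=\nu_1$ from (5) and run the supply chain. We prove the following by downward induction on $k$:

> Every level-$k$ squad on duty has stock at least $B^k$ at the start of each level-$k$ round.

At level $K$ this follows from Lemma 7, since there are $PB$ rounds and the initial stock is $PB^{K+1}$.

Assume it at level $k+1$. By Lemma 7, the stocks on duty there never fall below $B^{k+1}/2$, so no packet is refused for lack of stock.

Consider a level-$k$ round $W$, and choose $e'$ with $g(W,e')\ge1/n$. The directions on duty at level $k+1$ during $W$ include a set $\Omega(e)$. By Lemma 3, one of them satisfies $\omega\cdot e'\ge2/5$. Any squad that orders at the start of $W$ then has a packet pending from this direction. By Lemma 5(b), that packet is transferred at the end of $W$.

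An active squad in phase 2 or 3 that does not order has stock at least $2B^k$, and sends at most $B^k/2$ sensors during $W$. In either case, the stock is at least $B^k$ at the end of every round of phases 2 and 3. Together with the initial state, this completes the induction.

Level-0 squads send no packets. So at all times some level-0 stock is nonempty, and by Lemma 5(a) it is within distance 2 of the target. For every $K\ge1$, at most $\ell_K$ sensors thus keep custody with radius 2 on $[0,\ell_K]$. That is, $N_1(\ell_K/2)\le\ell_K$. Since $\ell_{K+1}=B\ell_K$ and $\tau(1)\ge1$, we obtain $\tau(N)\ge cN$ at $\nu_1$ for all $N$.

Now let $\nu\ge\nu_1$ and $\lambda=(1-\nu)/(1-\nu_1)$. Given $T$, let $S'$ be the response at speed $\nu_1$ to the 1-Lipschitz path $T'_s=\lambda T_{s/\lambda}$. Put
$$S_t=(1-\lambda)T_t+S'_{\lambda t}.$$
This has speed at most $1-\lambda+\lambda\nu_1=\nu$, and $S_t-T_t=S'_{\lambda t}-T'_{\lambda t}$. The custody time is therefore multiplied by $1/\lambda$. ∎

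**Theorem 3 (Existence of a Critical Speed Ratio).** *Under Assumptions 1 and 2, for each $d\ge2$ there is $\nu_c$ with*
$$\max\{1/\sqrt2,\;1-2/d\}\le\nu_c\le\nu_1<1$$
*such that:*

1. *If $\nu<\nu_c$, then $\kappa>1$. Hence $\tau(N)\le CN^{1-\delta}$ for some $\delta=\delta(\nu,d)>0$.*
2. *If $\nu_c\le\nu<1$, then $\kappa=1$. Hence $\tau(N)=N^{1-o(1)}$.*

**Remark 3 (The Value of Maneuvering).** By Remark 1 and (1), the custody time against a passive target has order $N$ at every $\nu$. So maneuvering gains the target a power of $N$ exactly when $\nu<\nu_c$.

*Proof of Theorem 3.* Let $\nu_c=\inf\{\nu:\kappa(\nu,d)=1\}$. Theorem 2 gives $\nu_c\le\nu_1$.

If $\nu<1/\sqrt2$, Lemma 8 gives $F(L)>4L$ for some $L\ge1$, so $\kappa>1$ by (7). If $\nu<1-2/d$, then $(d-1)\beta>1$, so $\kappa>1$ by (8).

Finally, $\kappa$ is at least 1, nonincreasing and right-continuous. It therefore equals 1 exactly on $[\nu_c,1)$. ∎

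**Corollary 1 (Sensor-Attacker Winning Condition).** *Let $N^\star(D)$ be the least number of sensors that guarantees capture when the attacker starts at distance $D$ from the target. Under Assumptions 1 and 2, at fixed speeds,*
$$N^\star(D)=(D/R)^{\kappa+o(1)}\qquad\text{as }D/R\to\infty .$$
*If $\nu\ge\nu_1$, then $N^\star(D)$ lies within factors depending only on $d$ of*
$$1+\frac DR\cdot\frac{v^T-v^S}{v^A-v^T}.$$

*Proof.* In normalized units, pure pursuit captures by time $D/(v^A-1)$ if custody lasts that long. No capture is possible before time $D/(v^A+1)$. Hence
$$N_1\Big(\frac D{v^A+1}\Big)\le N^\star(D)\le N_1\Big(\frac D{v^A-1}\Big).$$
Theorem 1 gives the first claim, and Theorem 2 gives the upper bound in the second. A target that flees straight away from the attacker survives until time $D/(v^A-1)$, so the argument for (1) gives the lower bound. ∎

## V. Numerical Evaluation

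Table I evaluates (8) together with Theorem 3. No simulation is involved. The ratio $5/14$ is that of the first numerical example in [1].

**Table I.** Proved bounds on the custody exponent.

| $\nu$ | $d=2$ | $d=3$ |
|---|---|---|
| $1/5$ | $1<\kappa\le5/3$ | $4/3\le\kappa\le7/3$ |
| $5/14$ | $1<\kappa\le28/19$ | $1<\kappa\le37/19$ |
| $1/2$ | $1<\kappa\le4/3$ | $1<\kappa\le5/3$ |
| $4/5$ | $1\le\kappa\le10/9$ | $1\le\kappa\le11/9$ |
| $\nu\ge\nu_c$ | $\kappa=1$ | $\kappa=1$ |

The constants in the supply chain were chosen to keep the proof short. In the plane one may take $n=32$ and $B=221100$, and then (5) gives $1-\nu_1<10^{-29}$. The construction proves that the linear regime exists, but it is not a practical design and gives no useful numerical upper bound on $\nu_c$.

## VI. Conclusion

For agents with simple motion and sensors placed by the team, the guaranteed time of unbroken tracking follows a power law in the team size. Below a critical speed ratio, a maneuvering target forces the power below one. At and above that ratio the power is one. Sufficiently near equal speeds, the growth is exactly linear, although every sensor is strictly slower than the target.

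Three questions remain open: the value of $\nu_c$, the exact value of $\kappa$ below $\nu_c$, and whether $N^{1-o(1)}$ can be improved to order $N$ throughout $[\nu_c,\nu_1)$.

## References

[1] P. Surve, S. D. Bopardikar, A. Von Moll, I. Weintraub and D. W. Casbeer, "Mutual support by sensor-attacker team for a passive target," arXiv:2509.06092, 2025.

[2] J. Lewin and J. V. Breakwell, "The surveillance-evasion game of degree," *J. Optim. Theory Appl.*, vol. 16, 1975.

[3] I. E. Weintraub, A. Von Moll, E. Garcia, D. W. Casbeer and M. Pachter, "Surveillance of a faster fixed-course target," arXiv:2209.11289, 2022.

[4] P. Braun, D. Coutinho, T. L. Molloy and I. Shames, "Semi-explicit solutions to the prying-pedestrian surveillance-evasion differential game and extensions to two pursuers," arXiv:2607.21087, 2026.

[5] J. Rubio and U. Ruiz, "Escaping two moving sensing disks: Explicit characteristics and the complete value of a two-pursuer detection game," arXiv:2611.35754, 2026.

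[6] F. L. Chernous'ko, "A problem of evasion from many pursuers," *J. Appl. Math. Mech.*, vol. 40, 1976.

[7] M. Abrahamsen, J. Holm, E. Rotenberg and C. Wulff-Nilsen, "Escaping an infinitude of lions," arXiv:2012.11181, 2020.

[8] D. Eppstein, M. T. Goodrich and M. Löffler, "Tracking moving objects with few handovers," arXiv:1105.0392, 2011.

[9] B. N. Pshenichnyi, "Simple pursuit by several objects," *Cybernetics*, vol. 12, 1976.

[10] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, vol. 95, 1985.

[11] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.*, vol. 102, 1990.

[12] A. J. Clark and H. Scarf, "Optimal policies for a multi-echelon inventory problem," *Management Science*, vol. 6, 1960.

[13] I. Benjamini, R. Pemantle and Y. Peres, "Unpredictable paths and percolation," *Ann. Probab.*, vol. 26, 1998.
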